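# Optimal Coordinates and the Largest Inter-Event Time of Projection-Based Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a minimum inter-event time (MIET) can be guaranteed for the projection-based distributed observer of a linear time-invariant (LTI) system. The observer uses orthogonal projections, so its guarantees change with the state coordinates. We optimize over the coordinates, the coupling gain and the triggering rule. A design must converge at a prescribed rate on every connected undirected graph with nonzero Laplacian eigenvalues in $[\underline\lambda,\bar\lambda]$, for every common timeout, and after sensors are added. The answer is governed by an index $\Theta$, the largest ratio of volume growth rate to average sensing rank over invariant subspaces. The infimal gain is $\Theta/\underline\lambda$. Let $b$ be the prescribed rate plus the growth rate of the fastest locally undetectable mode. If such a mode is hidden from at least two agents, the supremal MIET is the root of $(\bar\lambda/\underline\lambda)\Theta\tau=1+e^{-b\tau}$, for both node-based and edge-based triggering. Otherwise it is within a factor $N/(N-1)$ of this root, where $N$ is the number of agents. We also construct an asynchronous dynamic mechanism without time-regularization. The ratio of its guaranteed MIET to the root can be made to approach one as $\bar\lambda/\underline\lambda$ grows.

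*Key words:* Distributed observers, dynamic event-triggering mechanisms, minimum inter-event times, radial isotropic position.

## 1 Introduction

A distributed observer lets every agent of a network reconstruct a state that it cannot detect from its own measurements. Known constructions use state augmentation [3] or a multi-sensor observable decomposition [4]. In the design of Kim, Lee and Shim [2], each agent runs a Luenberger observer and adds a consensus term projected orthogonally onto its undetectable subspace. We call this the projection-based observer.

Event-triggered communication reduces the traffic of such observers, and a positive MIET makes it implementable. Dynamic mechanisms with positive MIETs are known for stabilization [5] and consensus [6]. Liu, Li and Li [1] recently obtained node-based and edge-based ones for the projection-based observer. A sufficient sampling bound for a related observer is given in [7]. These guarantees deteriorate when the undetectable subspaces of the agents are nearly parallel.

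Angles between subspaces, however, depend on the coordinates. Changing the unit of one state variable changes the projections, the required gain and the MIET. *To our knowledge, it has not been asked which coordinates are best, or which property of the sensors limits the MIET once they are chosen.*

Exact conditions are available in neighboring settings. They include the eigenratio condition for discrete-time consensus [8] and the admissible sampling periods of leader-following observers [9]. Fattore et al. [10] give necessary and sufficient conditions for discrete-time observers in Jordan coordinates. They assume that one Jordan basis contains a basis of every agent's undetectable subspace, so that no angles occur. Zhao et al. [11] describe a trade-off among observability, connectivity and communication, and leave explicit relations to future work. *We obtain such a relation for the projection-based observer, with no restriction on the sensor geometry.*

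Throughout, a design must converge at a prescribed rate for a spectral class of undirected graphs, for all common timeouts, and after sensors are added (Definition 1). The contributions are as follows.

1) We introduce a coordinate-free index $\Theta$ and prove that it gives the infimal coupling gain. Near-optimal coordinates are found from linear matrix inequalities (LMIs) whose feasibility is characterized exactly.

2) We determine the supremal MIET over all coordinates, gains and triggering rules. The value is exact when a fastest locally undetectable mode is hidden from two agents, and within a factor $N/(N-1)$ otherwise.

3) We give an asynchronous dynamic mechanism whose MIET needs no time-regularization, as in [1]. Its guarantee is within a universal constant factor of the optimum.

Observers that route information by hop count or freshness [12, 13] have a different structure, and our upper bounds do not apply to them.

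Section 2 formulates the problem. Section 3 finds the optimal coordinates, gain and MIET. Section 4 presents the dynamic mechanism. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

Norms are Euclidean, $\mathrm{sym}(X)=(X+X^{\mathrm T})/2$, and $\|x\|_Q^2=x^{\mathrm T}Qx$. The symbols $\prec$ and $\preceq$ denote the order of symmetric matrices. Stacked vectors and block-diagonal matrices are written without the agent index, as in $\eta=\mathrm{col}\{\eta_i\}$ and $U=\mathrm{diag}\{U_i\}$. Empty blocks are allowed. The letter $C$ denotes constants independent of time and initial conditions.

### 2.2 Graph Theory

The agents $1,\dots,N$ communicate over an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $\mathcal L$. Let $\Pi=I_N-\frac1N\mathbf 1\mathbf 1^{\mathrm T}$. For fixed $0<\underline\lambda\le\bar\lambda$, let $\mathbb G$ be the class of graphs with
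$$\underline\lambda\Pi\preceq\mathcal L\preceq\bar\lambda\Pi .$$
These are the connected graphs whose nonzero Laplacian eigenvalues lie in $[\underline\lambda,\bar\lambda]$. The class is compact. It contains the weighted complete graphs with Laplacians $\underline\lambda\Pi$ and $\bar\lambda\Pi$.

### 2.3 Detectability Decomposition

Consider
$$\dot x=Ax,\qquad y_i=H_ix,\qquad x\in\mathbb R^n .$$
Fix a convergence rate $\xi>0$, and put $B=A+\xi I$ and $H=\mathrm{col}\{H_i\}$. The following is assumed throughout.

**Assumption 1.** $B$ has no eigenvalue on the imaginary axis, $(B,H)$ is detectable, and some pair $(B,H_i)$ is not detectable.

Let $\mathcal U_i$ be the undetectable subspace of $(B,H_i)$. For small $\xi$ it equals that of $(A,H_i)$. Each $\mathcal U_i$ is $B$-invariant, and $\bigcap_i\mathcal U_i=\{0\}$. Put $\mathcal X=\sum_i\mathcal U_i$. The eigenvalues of $B|_{\mathcal X}$ have positive real parts, the largest of which is denoted by $b$.

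Let the columns of $U_i$ and $D_i$ be orthonormal bases of $\mathcal U_i$ and $\mathcal U_i^\perp$. With $T_i=[D_i\ \ U_i]$,
$$T_i^{\mathrm T}AT_i=\begin{bmatrix}A_{i\mathrm d}&0\\A_{i\mathrm r}&A_{i\mathrm u}\end{bmatrix},\qquad H_iT_i=[H_{i\mathrm d}\ \ 0].$$
Set $M_i=U_iU_i^{\mathrm T}$ and $L_i=D_iL_{i\mathrm d}$, where $A_{i\mathrm d}+\xi I-L_{i\mathrm d}H_{i\mathrm d}$ is Hurwitz. Define
$$\bar M=\tfrac1N\textstyle\sum_iM_i,\qquad B_{\mathrm u}=U^{\mathrm T}(I_N\otimes B)U=A_{\mathrm u}+\xi I,\qquad B_{\mathrm s}=\mathrm{sym}(B_{\mathrm u}),$$
$$K=U^{\mathrm T}(\mathcal L\otimes I)U,\qquad K_0=U^{\mathrm T}(\Pi\otimes I)U .$$

### 2.4 Problem Formulation

The node-based observer of [1] is
$$\dot{\hat x}_i=A\hat x_i+L_i(y_i-H_i\hat x_i)-cM_i\sum_ja_{ij}(\bar x_i-\bar x_j),\tag{1}$$
where $c>0$ and $\bar x_i(t)=e^{A(t-t_k^i)}\hat x_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$. The first event is at $t_0^i=0$. Each later event occurs when a triggering rule fires or when a timeout $\bar\tau_i$ has elapsed since the previous event. In the edge-based observer, every ordered edge has its own event sequence, and $\bar x_i-\bar x_j$ is replaced by $\bar x_{ij}-\bar x_{ji}$.

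The observer can be built in any common coordinates $Sx$, by replacing $(A,H_i)$ with $(SAS^{-1},H_iS^{-1})$. This amounts to making the projections orthogonal for the inner product given by $P=S^{\mathrm T}S$. The matrices of Section 2.3 are always formed in the chosen coordinates.

A *sensor extension* appends rows, possibly none, to each $H_i$. The agents then recompute $L_i$ and $M_i$, but the coordinates and $c$ stay fixed.

**Definition 1.** A *design* consists of coordinates, a gain $c$, and a node-based or edge-based triggering rule. It *guarantees the MIET* $\tau>0$ if, for every graph in $\mathbb G$, every sensor extension, every common timeout $\bar\tau>0$ and all initial conditions,

- $e^{\xi t}\|\hat x_i(t)-x(t)\|$ is bounded for all $i$, and
- every inter-event time is at least $\min\{\tau,\bar\tau\}$.

The supremum of such $\tau$ over all designs is denoted by $\tau^*$.

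The convergence theorems of [1] tolerate the same three changes. Their timeouts are arbitrary, and their gain bounds, once computed for $\underline\lambda\Pi$, remain valid on $\mathbb G$ and under sensor extensions.

Let $\eta_i=\hat x_i-x$ and $\bar\eta_i=\bar x_i-x$. The subscripts $\mathrm d$ and $\mathrm u$ denote multiplication by $D_i^{\mathrm T}$ and $U_i^{\mathrm T}$. From (1),
$$\dot\eta_{\mathrm d}=(A_{\mathrm d}-L_{\mathrm d}H_{\mathrm d})\eta_{\mathrm d},\qquad 
\dot\eta_{\mathrm u}=A_{\mathrm u}\eta_{\mathrm u}+A_{\mathrm r}\eta_{\mathrm d}-cU^{\mathrm T}(\mathcal L\otimes I)\bar\eta .\tag{2}$$
Moreover, $\bar\eta_{i\mathrm d}(t)=e^{A_{i\mathrm d}(t-t_k^i)}\eta_{i\mathrm d}(t_k^i)$ with $t-t_k^i\le\bar\tau_i$. Hence, for some $\delta>0$,
$$\|\eta_{\mathrm d}(t)\|+\|\bar\eta_{\mathrm d}(t)\|\le Ce^{-(\xi+\delta)t}\|\eta_{\mathrm d}(0)\| .\tag{3}$$

## 3 Optimal Coordinates, Gain and Inter-Event Time

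### 3.1 Coordinate Design

For a $B$-invariant subspace $\mathcal W\subseteq\mathcal X$, define its *average sensing rank* by
$$r(\mathcal W)=\frac1N\sum_{i=1}^N\big(\dim\mathcal W-\dim(\mathcal W\cap\mathcal U_i)\big).$$
The $i$th summand is the rank on $\mathcal W$ of the observability matrix of agent $i$. Joint detectability gives $r(\mathcal W)\ge\dim\mathcal W/N$. Define
$$\Theta=\max\left\{\frac{\mathrm{tr}(B|_{\mathcal W})}{r(\mathcal W)}\ :\ \{0\}\ne\mathcal W\subseteq\mathcal X,\ B\mathcal W\subseteq\mathcal W\right\}.\tag{4}$$
The ratio takes finitely many values and does not depend on the coordinates.

Since $\mathcal X$ is a quotient of $\bigoplus_i\mathcal U_i$, some $B|_{\mathcal U_i}$ has an eigenvalue with real part $b$. Testing (4) on a corresponding minimal invariant subspace of $\mathcal U_i$ gives the lower bound in
$$\frac{N}{N-1}\,b\le\Theta\le Nb .\tag{5}$$
The upper bound follows from $r(\mathcal W)\ge\dim\mathcal W/N$.

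The first lemma makes the dynamics normal and balances the sensors at the same time.

**Lemma 1.** *Let $B$ be a linear map of a finite-dimensional real space $\mathcal X\neq\{0\}$, with spectrum in the open right half-plane. Let $\mathcal U_1,\dots,\mathcal U_N$ be invariant subspaces. Suppose that $\mathrm{tr}(B|_{\mathcal W})\le\gamma\,r(\mathcal W)$ for every invariant $\mathcal W$. Then there is a sequence of coordinates on $\mathcal X$ along which $B$ tends to a normal matrix $B^0$, the orthogonal projectors $M_i$ tend to limits $M_i^0$, and*
$$\mathrm{sym}(B^0)\preceq\gamma\,(I-\bar M^0).\tag{6}$$

*Proof.* We use induction on $\dim\mathcal X$. Since $I-\bar M^0\succeq0$, we may lower $\gamma$ until the hypothesis is an equality for some nonzero invariant subspace.

*Case 1: equality holds for a proper nonzero invariant $\mathcal W$.* The restriction to $\mathcal W$, with subspaces $\mathcal U_i\cap\mathcal W$, satisfies the hypothesis. Consider the quotient $\mathcal X/\mathcal W$, with subspaces $(\mathcal U_i+\mathcal W)/\mathcal W$. For an invariant $\mathcal W_1\supseteq\mathcal W$, the intersection of $\mathcal W_1/\mathcal W$ with the $i$th subspace has dimension $\dim(\mathcal W_1\cap\mathcal U_i)-\dim(\mathcal W\cap\mathcal U_i)$. Thus $\mathcal W_1/\mathcal W$ has average sensing rank $r(\mathcal W_1)-r(\mathcal W)$. Traces subtract in the same way, so equality at $\mathcal W$ shows that the quotient also satisfies the hypothesis.

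Take any bases of $\mathcal W$ and $\mathcal X/\mathcal W$. Lift the second to $\mathcal X$ and multiply its vectors by $\epsilon>0$. In the combined basis,
$$B=\begin{bmatrix}B'&\epsilon E\\0&B''\end{bmatrix},\qquad \mathcal U_i=\mathrm{im}\begin{bmatrix}Z_i'&\epsilon E_i\\0&Z_i''\end{bmatrix}.$$
Here $Z_i'$ and $Z_i''$ are basis matrices of the restricted and quotient subspaces, and $E,E_i$ do not depend on $\epsilon$. As $\epsilon\to0$, we get $B\to\mathrm{diag}\{B',B''\}$ and $M_i\to\mathrm{diag}\{M_i',M_i''\}$. Apply this to the two sequences of bases given by induction, with $\epsilon$ decreasing fast enough. This proves the claim in Case 1.

*Case 2: equality holds for $\mathcal X$ and for no proper nonzero invariant subspace.* We first show that the minimal polynomial of $B$ is irreducible. Otherwise, some polynomial $G$ in $B$ is nonzero and singular. Then $\ker G$ and $\mathrm{im}\,G$ are proper nonzero invariant subspaces. The traces of $B$ on them add up to $\mathrm{tr}B$, because $G$ identifies $\mathcal X/\ker G$ with $\mathrm{im}\,G$. Since $G\,\mathcal U_i\subseteq\mathcal U_i$,
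$$\dim\mathcal U_i\le\dim(\mathcal U_i\cap\ker G)+\dim(\mathcal U_i\cap\mathrm{im}\,G).$$
Therefore
$$\mathrm{tr}B<\gamma\big(r(\ker G)+r(\mathrm{im}\,G)\big)\le\gamma\,r(\mathcal X)=\mathrm{tr}B,$$
a contradiction.

Thus $B=\sigma I$, or $B=\sigma I+\omega J$ with $\omega\ne0$ and $J^2=-I$. Regard $\mathcal X$ as $\mathbb F^\ell$, with $\mathbb F=\mathbb R$ in the first case and $\mathbb F=\mathbb C$, acting through $J$, in the second. The invariant subspaces are exactly the $\mathbb F$-subspaces. Put $\mu=1-\sigma/\gamma$. With dimensions taken over $\mathbb F$,
$$\Delta(\mathcal W):=\mu\dim\mathcal W-\frac1N\sum_i\dim(\mathcal W\cap\mathcal U_i)$$
vanishes at $\mathcal X$ and is positive on proper nonzero subspaces.

Let $Z_i$ be a basis matrix of $\mathcal U_i$. On Hermitian matrices $P\succ0$ with $\det P=1$, define
$$F(P)=\frac1N\sum_i\log\det(Z_i^*PZ_i).$$
We claim that $F$ has compact sublevel sets. Otherwise, $F$ is bounded above along a sequence
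$$P_k=Q_k\,\mathrm{diag}\{e^{s_{kj}}\}_j\,Q_k^*,\qquad s_{k1}\ge\dots\ge s_{k\ell},\qquad \textstyle\sum_js_{kj}=0,$$
with unitary $Q_k\to Q$ and $s_{k1}-s_{k\ell}\to\infty$.

Let $\mathcal W_j$ be the span of the last $\ell-j$ columns of $Q$. Select independent rows of $Q^*Z_i$ greedily from the top. Their index set $\mathcal I_i$ gives a nonzero maximal minor, and
$$|\mathcal I_i\cap\{1,\dots,j\}|=\dim\mathcal U_i-\dim(\mathcal W_j\cap\mathcal U_i).$$
The average of this number over $i$ is $\mu j+\Delta(\mathcal W_j)$. For large $k$, the Cauchy–Binet formula and summation by parts give
$$F(P_k)\ge\frac1N\sum_i\sum_{j\in\mathcal I_i}s_{kj}-C=\sum_{j<\ell}\Delta(\mathcal W_j)(s_{kj}-s_{k,j+1})-C\to\infty .$$
This contradiction proves the claim.

Hence $F$ has a minimizer. Choose coordinates in which it is $I$. Differentiation gives $\mathrm{tr}(\bar MY)=0$ for every traceless Hermitian $Y$. So $\bar M$ is scalar, and its trace shows that $\bar M=\mu I$. In the complex case, the real part of this inner product has the same projectors and makes $J$ skew-symmetric. In both cases $B$ is normal and $\mathrm{sym}(B)=\sigma I=\gamma(I-\bar M)$. A constant sequence therefore suffices. This case includes $\dim\mathcal X=1$, so the induction is complete. ∎

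**Remark 1.** Scaling subspaces so that their projectors average to a multiple of the identity is known as radial isotropic position. The result and its variational proof go back to Barthe [14] and Forster [15] for lines, and to Bennett et al. [16] for subspaces. The reduction to Case 2 and the kernel–image argument follow the stability theory of representations [17]. The observation added here is that $B$ is an endomorphism of the family $\{\mathcal U_i\}$, so the same reduction also makes it normal.

From now on, apply Lemma 1 with $\gamma=\Theta$, and extend each basis of $\mathcal X$ arbitrarily to $\mathbb R^n$. The matrices $B_{\mathrm u}$, $K$ and $K_0$ do not depend on this extension.

**Lemma 2.** *Form $B_{\mathrm u}$, $K$ and $K_0$ from $B^0$ and any $B^0$-invariant subspaces $\mathrm{im}\,U_i\subseteq\mathrm{im}\,M_i^0$. Then $B_{\mathrm u}$ is normal and commutes with $K$, and*
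$$0\prec B_{\mathrm s}\preceq bI,\qquad B_{\mathrm s}\preceq\Theta K_0 .$$

*Proof.* An invariant subspace of a normal matrix is invariant under its transpose. Hence $(I\otimes B^0)U=UB_{\mathrm u}$ and $U^{\mathrm T}(I\otimes B^0)=B_{\mathrm u}U^{\mathrm T}$, which gives normality and commutation. The eigenvalues of $\Sigma=\mathrm{sym}(B^0)$ are the real parts of those of $B|_{\mathcal X}$. This gives $0\prec B_{\mathrm s}\preceq bI$.

By continuity, each $\mathrm{im}\,M_i^0$ is $B^0$-invariant, and hence $\Sigma$-invariant. It therefore suffices to test the last inequality on vectors $x_i\in\mathrm{im}\,M_i^0$ lying in one eigenspace of $\Sigma$, with eigenvalue $\sigma$. Their mean $m$ satisfies
$$\|m\|^2=\frac1N\sum_ix_i^{\mathrm T}M_i^0m\le\Big(\frac1N\sum_i\|x_i\|^2\Big)^{1/2}\big(m^{\mathrm T}\bar M^0m\big)^{1/2}.$$
By (6), $m^{\mathrm T}\bar M^0m\le(1-\sigma/\Theta)\|m\|^2$. Thus
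$$\Theta\Big(\sum_i\|x_i\|^2-N\|m\|^2\Big)\ge\sigma\sum_i\|x_i\|^2,$$
which is the required inequality. ∎

The next lemma provides the converse.

**Lemma 3.** *Let $\mathcal W$ attain the maximum in (4), and append to every $H_i$ a matrix with kernel $\mathcal W$. In any coordinates and for any $\gamma>0$, the resulting matrix $B_{\mathrm u}-\gamma K_0$ has an eigenvalue with real part at least $(\Theta-\gamma)\,r(\mathcal W)/\dim\mathcal W$.*

*Proof.* The new undetectable subspaces are $\mathcal U_i\cap\mathcal W$. Let their sum $\mathcal W'$ have codimension $k$ in $\mathcal W$. Then $r(\mathcal W)=r(\mathcal W')+k$, and
$$\Theta\,r(\mathcal W)=\mathrm{tr}(B|_{\mathcal W})\le\Theta\,r(\mathcal W')+bk .$$
Since $b<\Theta$ by (5), it follows that $k=0$.

On tuples with $x_i\in\mathcal U_i\cap\mathcal W$ and mean $m$, the matrix $B_{\mathrm u}-\gamma K_0$ acts by $x_i\mapsto Bx_i-\gamma(x_i-M_im)$. The mean is therefore mapped by
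$$m\mapsto\big(B-\gamma(I-\bar M)\big)m .\tag{7}$$
Because $k=0$, the mean ranges over all of $\mathcal W$. So every eigenvalue of (7) on $\mathcal W$ is an eigenvalue of $B_{\mathrm u}-\gamma K_0$. The trace of (7) on $\mathcal W$ is $(\Theta-\gamma)r(\mathcal W)$, and the claim follows. ∎

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\bar b>b$ and $\gamma>0$. There exist coordinates in which*
$$0\prec B_{\mathrm s}\prec\bar bI,\qquad B_{\mathrm s}\prec\gamma K_0\tag{8}$$
*if and only if $\gamma>\Theta$. Moreover, (8) is preserved by sensor extensions.*

*Proof.* An extension replaces $U$ by $UO$, where $O^{\mathrm T}O=I$. It replaces $B_{\mathrm s}$ and $K_0$ by $O^{\mathrm T}B_{\mathrm s}O$ and $O^{\mathrm T}K_0O$, which preserves (8).

The last inequality in (8) therefore makes $B_{\mathrm u}-\gamma K_0$ Hurwitz for every extension. Lemma 3 then gives $\gamma>\Theta$.

Conversely, let $\gamma>\Theta$. By Lemma 2, the strict inequalities (8) hold for the limit in Lemma 1. By continuity, they hold far enough along the sequence. ∎

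**Remark 2.** Let $Z_i$ be any basis matrix of $\mathcal U_i$ in the original coordinates. Then (8) is the following system of LMIs in $P\succ0$:
$$0\prec Z^{\mathrm T}\big(I\otimes\mathrm{sym}(PB)\big)Z\prec\bar b\,Z^{\mathrm T}(I\otimes P)Z,$$
$$Z^{\mathrm T}\big(I\otimes\mathrm{sym}(PB)\big)Z\prec\gamma\,Z^{\mathrm T}(\Pi\otimes P)Z .$$
It involves all the sensors but not the graph. Bisection on $\gamma$ computes $\Theta$ without enumerating subspaces.

### 3.2 Inter-Event Time Analysis

Put $R=\Theta\bar\lambda/\underline\lambda$. Let $\tau_0\in(1/R,\,2/R)$ be the unique solution of
$$R\tau_0=1+e^{-b\tau_0}.\tag{9}$$

**Theorem 2.** *Suppose that Assumption 1 holds. For node-based and for edge-based designs in the sense of Definition 1, the following statements hold.*

*i) The infimum of the gains of designs that guarantee a positive MIET is $\Theta/\underline\lambda$.*

*ii) $\tau_0\le\tau^*\le\frac N{N-1}\tau_0$.*

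*iii) $\tau^*=\tau_0$ if two of the matrices $H_i$ annihilate a common eigenvector of $B$ whose eigenvalue has real part $b$.*

*Proof.* Define
$$\Psi(h)=e^{B_{\mathrm u}h}-c\int_0^he^{B_{\mathrm u}(h-t)}Ke^{B_{\mathrm u}t}\,dt .$$
Suppose that all events occur at the multiples of $h$. Then the edge-based observer coincides with (1). By (2) and (3), the sequence $\chi_k=e^{\xi kh}\eta_{\mathrm u}(kh)$ satisfies
$$\|\chi_{k+1}-\Psi(h)\chi_k\|\le Ce^{-\delta kh}\|\eta_{\mathrm d}(0)\| .\tag{10}$$

*Necessity.* Let a design guarantee the MIET $\tau$, and take a common timeout $h\le\tau$. Every inter-event time then equals $h$, whatever the rule. Taking $\eta_{\mathrm d}(0)=0$ in (10) shows that $\Psi(h)$ has spectral radius at most one. This holds for all $h\in(0,\tau]$, all graphs in $\mathbb G$ and all extensions.

First take $\mathcal L=\underline\lambda\Pi$ and the extension of Lemma 3. Then
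$$\Psi(h)=I+h(B_{\mathrm u}-c\underline\lambda K_0)+O(h^2).$$
If $c\underline\lambda<\Theta$, its spectral radius exceeds one for small $h$. Hence $c\ge\Theta/\underline\lambda$, that is, $c\bar\lambda\ge R$.

Next take $\mathcal L=\bar\lambda\Pi$. Under the condition in iii), assign the eigenvector $v$ to one of the two agents, $-v$ to the other, and zero to the rest. This gives a common eigenvector of $B_{\mathrm u}$ and $K$, with eigenvalue $\bar\lambda$ for $K$. Thus $e^{b\tau}|1-c\bar\lambda\tau|\le1$. It follows that $R\tau\le1+e^{-b\tau}$, so $\tau\le\tau_0$.

If the condition in iii) fails, take a minimal invariant subspace $\mathcal W_0$ of some $\mathcal U_i$ whose eigenvalues have real part $b$. It meets every other $\mathcal U_j$ trivially. After the extension with kernel $\mathcal W_0$, we have $K=(1-\frac1N)\bar\lambda I$. With $\tau'=(1-\frac1N)\tau$, the same argument gives $R\tau'\le1+e^{-b\tau}\le1+e^{-b\tau'}$. Hence $\tau'\le\tau_0$.

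*Sufficiency.* Let $c$ and $\tau>0$ satisfy
$$c>\Theta/\underline\lambda,\qquad c\bar\lambda\tau<1+e^{-b\tau}.\tag{11}$$
Every $c>\Theta/\underline\lambda$ occurs in such a pair, and so does every $\tau<\tau_0$. Let the rule fire when time $\tau$ has elapsed, so that the events have period $h=\min\{\tau,\bar\tau\}$. By (2), (3) and (10), it suffices to find coordinates in which $\|\Psi(h)\|<1$ for all $h\in(0,\tau]$, all graphs in $\mathbb G$ and all extensions.

Suppose that no coordinates in the sequence of Lemma 1 have this property. For the $k$th coordinates, choose a graph, an extension and $h_k\in(0,\tau]$ with $\|\Psi_k(h_k)\|\ge1$. Along a subsequence, the undetectable subspaces have constant dimensions, their orthonormal bases converge, the Laplacians converge, and $h_k\to h$.

Lemma 2 applies to the limit. There, $B_{\mathrm u}$ and $cK$ have a common orthonormal eigenbasis, and $B_{\mathrm s}\prec cK$. Their paired eigenvalues $\sigma+\mathrm i\omega$ and $s$ satisfy $0<\sigma\le b$ and $\sigma<s\le c\bar\lambda$.

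If $h>0$, the limit $\Psi(h)=e^{B_{\mathrm u}h}(I-chK)$ has norm $\max e^{\sigma h}|1-sh|$. A term with $sh\le1$ is at most $e^{(\sigma-s)h}<1$. A term with $sh>1$ is at most $e^{b\tau}(c\bar\lambda\tau-1)<1$ by (11). This contradicts $\|\Psi_k(h_k)\|\ge1$.

If $h=0$, then $\Psi_k(h_k)=I+h_k(B_{\mathrm u}-cK+o(1))$. Since $B_{\mathrm s}\prec cK$, its norm is less than one for large $k$. This is again a contradiction. ∎

**Remark 3.** Theorem 2 compares with earlier results as follows.

- i) Let $\xi\le1$ be such that the $\mathcal U_i$ are those of [1]. The node-based gain bound of [1], computed for $\underline\lambda\Pi$, implies $B_{\mathrm s}\preceq\frac14c\underline\lambda K_0$. By Lemma 3, it is at least four times the infimal gain in all coordinates. Example 2 shows that the excess can be arbitrarily large.
- ii) Unlike [10], no common adapted basis is needed. On the other hand, [10] treats a given directed graph, whereas Theorem 2 is exact for the class $\mathbb G$. A design tailored to one graph and one sensor set may do better.
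- iii) If $r(\mathcal W)\ge\varrho\dim\mathcal W$ for all invariant $\mathcal W\subseteq\mathcal X$, then $\tau^*>\varrho\underline\lambda/(b\bar\lambda)$. This bound involves neither $N$ nor any angle.

## 4 Dynamic Event-Triggered Distributed Observer

### 4.1 Observer Design

The rule used in the proof of Theorem 2 is synchronous and clock-driven. We now give an asynchronous node-based mechanism that allows a different timeout at each agent.

Choose $\gamma>\Theta$, $\bar b>b$ and coordinates satisfying (8). Put $\bar R=\gamma\bar\lambda/\underline\lambda$ and
$$\theta=1-\sqrt{\frac{\bar b}{\bar R+\bar b}},\qquad c=\frac{\gamma}{\theta\underline\lambda},\qquad\alpha=\frac1{c\bar\lambda},\qquad\nu=\frac{\bar b}{1-\theta}.\tag{12}$$
Direct substitution gives
$$q:=\alpha\nu=\frac{\sqrt{\bar b}}{\sqrt{\bar R+\bar b}+\sqrt{\bar b}},\qquad \beta:=2\alpha(1-q)=\frac2{\big(\sqrt{\bar R+\bar b}+\sqrt{\bar b}\big)^2}.$$

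With $\tilde x_i=\bar x_i-\hat x_i$, agent $i$ computes
$$u_i=cU_i^{\mathrm T}\sum_ja_{ij}(\bar x_i-\bar x_j),\qquad e_i=U_i^{\mathrm T}\tilde x_i,$$
$$w_i=A_{i\mathrm r}D_i^{\mathrm T}\tilde x_i,\qquad v_i=\beta u_i-(1-2q)e_i .$$
Its events are generated by
$$t_{k+1}^i=\inf\{t>t_k^i:\ \|e_i\|^2\ge\kappa_i\rho_i\ \text{ or }\ t-t_k^i\ge\bar\tau_i\},\tag{13}$$
$$\dot\rho_i=-2\xi\rho_i+\frac{\|v_i\|^2-\|e_i\|^2}{\beta}+g_i\|w_i\|^2,\tag{14}$$
where $\kappa_i$, $g_i$, $\bar\tau_i$ and $\rho_i(0)$ are arbitrary positive numbers.

Rule (13) keeps $\|e_i\|^2\le\kappa_i\rho_i$. Hence $\dot\rho_i\ge-(2\xi+\kappa_i/\beta)\rho_i$, and $\rho_i$ stays positive. Theorem 4 below, whose proof does not use Theorem 3, shows that events do not accumulate. Solutions therefore exist for all $t\ge0$.

### 4.2 Convergence Analysis

**Theorem 3.** *Suppose that Assumption 1 holds. Consider the observer (1) with (8) and (12)–(14), on any graph in $\mathbb G$ and with any sensor extension. Then*
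$$\|\eta(t)\|^2\le Ce^{-2\xi t}\Big(\|\eta(0)\|^2+\sum_i\rho_i(0)\Big).$$

*Proof.* Put $z=\alpha u-e$. Then $v-e=2(1-q)z$ and $v+e=2\alpha(u-\nu z)$, so
$$(\|v\|^2-\|e\|^2)/\beta=2z^{\mathrm T}(u-\nu z).\tag{15}$$

By (8) and (12), we have $B_{\mathrm s}\preceq\theta cK$ and $0\prec\alpha cK\preceq I$. Write $u=cK\zeta$, where
$$\zeta=\eta_{\mathrm u}+e+d,\qquad d=K^{-1}U^{\mathrm T}(\mathcal L\otimes I)D\bar\eta_{\mathrm d}.$$
Let $\phi=(I-\alpha cK)\zeta=\eta_{\mathrm u}+d-z$. Since $K(I-\alpha cK)^2\preceq K(I-\alpha cK)$,
$$\|\phi\|_{B_{\mathrm s}}^2\le\theta c\,\phi^{\mathrm T}K\phi\le\theta\,\phi^{\mathrm T}u .$$
Young's inequality now gives
$$\|\eta_{\mathrm u}+d\|_{B_{\mathrm s}}^2\le\frac{\|\phi\|_{B_{\mathrm s}}^2}{\theta}+\frac{\|z\|_{B_{\mathrm s}}^2}{1-\theta}\le\phi^{\mathrm T}u+\nu\|z\|^2 .$$
Expanding and dropping $\|d\|_{B_{\mathrm s}}^2$ yields
$$\eta_{\mathrm u}^{\mathrm T}B_{\mathrm s}\eta_{\mathrm u}-\eta_{\mathrm u}^{\mathrm T}u+z^{\mathrm T}(u-\nu z)\le d^{\mathrm T}(u-2B_{\mathrm s}\eta_{\mathrm u}).\tag{16}$$

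The function $V=\|\eta_{\mathrm u}\|^2+\sum_i\rho_i$ is continuous at events. Between events, (2) and (14)–(16) give
$$\dot V+2\xi V\le2d^{\mathrm T}(u-2B_{\mathrm s}\eta_{\mathrm u})+2\eta_{\mathrm u}^{\mathrm T}A_{\mathrm r}\eta_{\mathrm d}+\sum_ig_i\|w_i\|^2 .$$
By (13), $\|u\|\le C(\sqrt V+\|d\|)$. By (3), the norms of $\eta_{\mathrm d}$, $d$ and $w=A_{\mathrm r}(\bar\eta_{\mathrm d}-\eta_{\mathrm d})$ are at most $Ce^{-(\xi+\delta)t}\|\eta_{\mathrm d}(0)\|$. Therefore $Y=e^{2\xi t}V+\|\eta_{\mathrm d}(0)\|^2$ satisfies $\dot Y\le Ce^{-\delta t}Y$. Thus $Y(t)\le e^{C/\delta}Y(0)$, and the claim follows together with (3). ∎

### 4.3 Inter-Event Time Analysis

**Theorem 4.** *Under the conditions of Theorem 3, every inter-event time of agent $i$ is at least $\min\{\underline\tau_i,\bar\tau_i\}$, where*
$$\underline\tau_i=\frac{\kappa_i}{1+\kappa_i}\cdot\frac{\beta g_i}{\beta+g_i}.$$
*Consequently, the parameters can be chosen to guarantee any MIET below*
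$$\tau_1=\frac2{\big(\sqrt{R+b}+\sqrt b\big)^2},\qquad\text{and}\qquad \frac{\tau_1}{\tau_0}\ge\max\Big\{\frac16,\ 1-2\sqrt{\underline\lambda/\bar\lambda}\Big\}.\tag{17}$$

*Proof.* Since $U_i^{\mathrm T}L_i=0$, between events we have
$$\dot e_i=A_{i\mathrm u}e_i+u_i+w_i=A_{i\mathrm u}e_i+\frac{v_i+(1-2q)e_i}{\beta}+w_i .$$
Following the method of [1], consider $\psi_i=\|e_i\|^2/\rho_i$. It vanishes after each event of agent $i$. By (8) and (14),
$$\dot\psi_i\le2\bar b\psi_i+\frac{2(1-2q)\psi_i+\psi_i^2}{\beta}+\frac1\beta\left(\frac{2e_i^{\mathrm T}v_i}{\rho_i}-\frac{\|e_i\|^2\|v_i\|^2}{\rho_i^2}\right)+\left(\frac{2e_i^{\mathrm T}w_i}{\rho_i}-g_i\frac{\|e_i\|^2\|w_i\|^2}{\rho_i^2}\right).$$
The two expressions in large parentheses are at most $1$ and $1/g_i$, respectively. Also, $\bar b\beta\le2\alpha\nu=2q$. Hence
$$\dot\psi_i\le\frac{(1+\psi_i)^2}{\beta}+\frac1{g_i}\le\Big(\frac1\beta+\frac1{g_i}\Big)(1+\psi_i)^2 .$$
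Thus $\psi_i/(1+\psi_i)$ grows at rate at most $1/\beta+1/g_i$. So $\psi_i$ needs at least time $\underline\tau_i$ to reach $\kappa_i$.

As $\kappa_i,g_i\to\infty$, $\gamma\downarrow\Theta$ and $\bar b\downarrow b$, we get $\underline\tau_i\to\tau_1$. Finally, put $s=b/R$, which is less than $\underline\lambda/\bar\lambda\le1$ by (5). Since $\tau_0<2/R$,
$$\tau_1/\tau_0>(\sqrt{1+s}-\sqrt s)^2\ge\max\{3-2\sqrt2,\ 1-2\sqrt s\},$$
which gives (17). ∎

**Remark 4.** The mechanism differs from the node-based one in [1] in two respects.

- i) The variable $\rho_i$ is charged by $v_i$, which mixes the consensus input with the sampling error. This exploits the passivity of the sampling error, an idea used by Fujioka [18] for aperiodic sampling.
- ii) The innovation $y_i-H_i\hat x_i$ does not appear in (14), because it does not enter $\dot e_i$ directly. The bound $\underline\tau_i$ is therefore independent of $L_i$.

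## 5 Numerical Examples

Our values below are evaluated from (4), (9) and (17). No simulation is involved.

*Example 1 (Three-inertia system).* Take the system and the four sensors of [1, Section 5]. The four-cycle with unit weights gives $\underline\lambda=2$ and $\bar\lambda=4$. All eigenvalues of $A$ lie on the imaginary axis, so $b=\xi$. The rigid-body mode is seen only by agent 1. Hence $\Theta=4\xi$ by (4) and (5), and Theorem 2 iii) applies. We obtain $\tau^*\approx0.225/\xi$ and $\tau_1=1/(8\xi)$.

The Lyapunov estimates in [1] certify an error decay rate of at most $1/2$, so Table 1 uses $\xi=1/2$.

**Table 1.** Guaranteed MIETs in Example 1.

| Design | MIET (s) |
|---|---|
| Node-based, as reported in [1] | 0.013 |
| Edge-based, as reported in [1] | 0.053–0.060 |
| Mechanism (13)–(14) | any value below 0.25 |
| Supremum $\tau^*$ | 0.45 |

*Example 2 (Effect of the coordinates).* Let $A=0\in\mathbb R^{3\times3}$ and $\xi=1$, so that $B=I$. Take $N=6$, $\underline\lambda=1$ and $\bar\lambda=4$, which covers the six-cycle. For $\epsilon>0$, let
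$$H_1=[1\ \ 0\ \ 0],\quad H_2=[1\ \ \epsilon\ \ 0],\quad H_3=[1\ \ {-\epsilon}\ \ 0],\quad H_4=H_5=H_6=[0\ \ 0\ \ 1].$$
No basis is adapted to all six undetectable subspaces.

The ratio in (4) is at most $3$ on lines and equals $3$ on $\mathbb R^3$. It equals $4$ on the plane $x_3=0$ and is at most $12/5$ on other planes. Thus $\Theta=4$ for every $\epsilon$. Neither eigenvectors nor the total trace reveal this value. Replacing $x_2$ by $\epsilon x_2/\sqrt3$ gives $I-\bar M=\mathrm{diag}\{\frac14,\frac14,\frac12\}$, which satisfies (6) with $\gamma=4$. Theorems 2 and 4 give $\tau^*\approx0.118$ and $\tau_1\approx0.076$.

In the original coordinates, the second diagonal entry of $I-\bar M$ is less than $\epsilon^2/3$. The mean dynamics (7) on $\mathbb R^3$ then force $c>3/\epsilon^2$. The necessity argument of Theorem 2 gives $\tau<\epsilon^2/6$ for every triggering rule. For $\epsilon=0.01$, this is less than $1.7\times10^{-5}$.

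## 6 Conclusion

This paper studied the projection-based distributed observer with the state coordinates treated as a design variable. For designs that tolerate a spectral class of undirected graphs, arbitrary common timeouts and added sensors, the index $\Theta$ determines the infimal gain. It also determines the supremal MIET, exactly under the condition of Theorem 2 iii) and within a factor $N/(N-1)$ otherwise. An asynchronous dynamic mechanism reaches the fraction of $\tau_0$ given in (17).

Two questions remain. We do not know whether the gap between $\tau_1$ and $\tau_0$ can be closed when the agents have different timeouts. Near-optimal coordinates may also be ill-conditioned, and the trade-off between the MIET and the transient overshoot is not addressed here.
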